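\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hspace*{\fill}\rule{0.7em}{0.7em}\par\medskip}
\newcommand{\lift}[1]{\langle #1\rangle}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Product Formula Proof of Weak Convergence for Distributed
Gradient Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the main theorem of
Stankovi\'c, Beko and Stankovi\'c on multi-agent off-policy gradient temporal
difference learning with eligibility traces over a random directed network.
The theorem says that, as the step size tends to zero, the estimates converge
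weakly to the solution of an ordinary differential equation (ODE) and
eventually stay near its equilibria. We write the algorithm as a product of
random matrices and compare this product with a matrix exponential, one block
of steps at a time. A single estimate gives consensus and the ODE limit and,
being uniform in the starting time, also the long-run behavior. It replaces the
ergodic theory of weak Feller chains, the martingale problem and the general
theorems of stochastic approximation used in the original proof. No assumption
is added, and only first moments of the traces and rewards are needed.
\end{abstract}

\section{Introduction}

\emph{Consensus-based algorithms} allow agents to estimate a common parameter
while exchanging messages only with their neighbors \cite{tba,ky1}. In
reinforcement learning, this parameter typically defines a linear approximation
of the value function of a target policy, while the data come from other
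policies. \emph{Gradient temporal difference} algorithms were designed for such
off-policy data \cite{sutton}. Their analysis is delicate in the presence of
\emph{eligibility traces}, which contain products of importance sampling ratios
and can have unbounded variance \cite{yu12,yu17}.

Stankovi\'c, Beko and Stankovi\'c \cite{sbs} combined these algorithms with
consensus over a random directed network. Their main result
\cite[Theorem~1]{sbs} identifies the limit ODE and the limit set of the
algorithm D1-GTD2($\lambda$). Its proof imports an averaging lemma from Yu's
theory of weak Feller state-trace chains \cite{yu17}, a consensus lemma and a
weak convergence theorem from Kushner and Yin \cite{ky1}, and a theorem on limit
sets from \cite{ky}. The other analyses known to us concern different settings.
In \cite{macua} there are no traces and the samples are independent. The bounds
of \cite{lgl} allow row-stochastic weights, but require bounded coefficients and
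a Hurwitz mean matrix. Unbounded traces are handled in \cite{lcz,mclz}, for one
agent and diminishing step sizes.

Our aim is to prove \cite[Theorem~1]{sbs} from textbook facts: the mean ergodic
theorem, the Perron--Frobenius theorem, the Jordan form and the basic properties
of weak convergence. The algorithm is affine, so it is a product of random
matrices which do not involve the estimates. We telescope the difference between
this product and the flow of the ODE so that, after an initial block of steps,
every local error is evaluated \emph{on the solution of the ODE}. That solution
is already at consensus. Hence we never have to estimate the disagreement
between the agents, bound moments of their estimates, or extract a convergent
subsequence.

Telescoping is the usual way to prove the Lie--Trotter formula. The closest
product formulas that we know are M\"ohle's limit for powers of a perturbed
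constant stochastic matrix \cite{mohle}, and the theorem of Emme and Hubert
\cite{eh} that $\prod_{k<n}(I+B_k/n)$ tends to the exponential of the Ces\`aro
mean of $\{B_k\}$ when the mean norms are bounded. In Lemma~\ref{lem:product}
below, both the stochastic matrices and the perturbations are random. The
sources of the other ingredients are indicated where they occur.

Section~\ref{sec:alg} recalls the model. Section~\ref{sec:conv} proves the
preliminary lemmas, the main theorem, and its variant with consensus on all
variables. Section~\ref{sec:disc} discusses the assumptions and the separate
two-time-scale result of \cite{sbs}, which we recover only under a stronger
hypothesis.

\section{Problem Formulation and the Algorithms}\label{sec:alg}

Let $\mathcal S$ be a finite state space. The target policy $\pi$ has transition
matrix $P$ and expected one-step rewards $r_\pi$. The discount factors
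$\gamma(s)\in[0,1]$ form the diagonal matrix $\Gamma$. Agent $i$,
$i=1,\dots,N$, observes a Markov chain $\{S_i(n)\}$ with transition matrix
$P^{(i)}$ and any initial distribution, together with rewards $R_i(n+1)$. Given
this chain, the rewards are independent, and $R_i(n+1)$ has an integrable
distribution determined by $(S_i(n),S_i(n+1))$. As usual \cite{yu17}, its mean
$r_i(s,s')$ satisfies $\sum_{s'}P_{ss'}r_i(s,s')=r_\pi(s)$. Different agents
need not be independent. Assumptions are numbered as in \cite{sbs}.

\smallskip
(A1) The matrix $I-P\Gamma$ is invertible. Each $P^{(i)}$ is irreducible, and
$P^{(i)}_{ss'}>0$ whenever $P_{ss'}>0$.
\smallskip

Agent $i$ uses trace parameters $\lambda_i(s)\in[0,1]$, forming the diagonal
matrix $\Lambda_i$. Put $Q_i=P\Gamma\Lambda_i$. By (A1) and the
Perron--Frobenius theorem, the substochastic matrix $P\Gamma$ has spectral
radius less than one. As $0\le Q_i\le P\Gamma$ entrywise, $Q_i^n\to0$
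geometrically. The \emph{generalized Bellman operator} of agent $i$ is
\begin{equation}\label{bellman}
T^{(\lambda_i)}v=r_\pi^{(\lambda_i)}+P^{(\lambda_i)}v
=v+(I-Q_i)^{-1}(r_\pi+P\Gamma v-v).
\end{equation}
Let the feature vectors $\phi(s)\in\mathbb R^p$ be the rows of $\Phi$, and let
$\mathcal V\subset\mathbb R^p$ be their span. Let $\xi_i>0$ be the invariant
distribution of $P^{(i)}$, let $\Xi_i=\diag\xi_i$, and define
\[
G_i=\Phi^\top\Xi_i(P^{(\lambda_i)}-I)\Phi,\qquad
b_i=\Phi^\top\Xi_i r_\pi^{(\lambda_i)},\qquad
H_i=\Phi^\top\Xi_i\Phi .
\]
Their columns lie in $\mathcal V$, and $H_i$ is positive definite on
$\mathcal V$. We write $H_i^{-1}$ for its inverse on $\mathcal V$. No rank
condition is imposed on $\Phi$ or $G_i$.

Write $\phi_i(n)$, $\gamma_i(n)$, $\lambda_i(n)$ for the values of $\phi$,
$\gamma$, $\lambda_i$ at $S_i(n)$, and $\rho_i(n)$ for the ratio
$P_{ss'}/P^{(i)}_{ss'}$ at $(s,s')=(S_i(n),S_i(n+1))$. The \emph{trace} starts
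from a fixed $e_i(0)\in\mathcal V$ and obeys
\begin{equation}\label{trace}
e_i(n)=\lambda_i(n)\gamma_i(n)\rho_i(n-1)e_i(n-1)+\phi_i(n).
\end{equation}
The sampled counterparts of $G_i$, $b_i$, $H_i$ are
\begin{gather*}
G_i(n)=\rho_i(n)e_i(n)\bigl(\gamma_i(n+1)\phi_i(n+1)-\phi_i(n)\bigr)^\top,\\
b_i(n)=\rho_i(n)e_i(n)R_i(n+1),\qquad H_i(n)=\phi_i(n)\phi_i(n)^\top .
\end{gather*}
For a step size $\alpha>0$ and weights $q_i>0$, the algorithm
D1-GTD2($\lambda$) is
\begin{align}
\theta_i'(n)&=\theta_i(n)-\alpha q_iG_i(n)^\top w_i(n),\label{theta}\\
w_i'(n)&=w_i(n)+\alpha\bigl(G_i(n)\theta_i(n)+b_i(n)-H_i(n)w_i(n)\bigr),
\label{w}\\
\theta_i(n+1)&=\textstyle\sum_{j}a_{ij}(n)\theta_j'(n),\qquad
w_i(n+1)=w_i'(n),\label{mix}
\end{align}
where $A(n)=[a_{ij}(n)]$ is a random row-stochastic matrix. The initial
estimates may be random and may depend on $\alpha$, subject to
$w_i(0)\in\mathcal V$. By induction, $e_i(n),w_i(n)\in\mathcal V$ for all $n$.

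In D2-GTD2($\lambda$), the increment in \eqref{w} is multiplied by $q_i$, and
$w_i(n+1)=\sum_ja_{ij}(n)w_j'(n)$. (In \cite{sbs} this factor $q_i$ is absent
from the printed recursion, but present in the mean field and in Theorem~2. We
follow the theorem.)

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}

We write $|\cdot|$ for the maximum norm and the induced matrix norm, so that
row-stochastic matrices have norm one. A sequence of random matrices
$\{C(n)\}$ \emph{averages to} a constant matrix $\bar C$ if it is uniformly
integrable and
\[
\lim_{L\to\infty}\ \sup_{m\ge0}\
E\Bigl|\frac1L\sum_{k=m}^{m+L-1}C(k)-\bar C\Bigr|=0 .
\]
This property is preserved by sums and by fixed linear maps. An integrable
sequence which tends to zero in $L^1$ averages to zero. By the mean ergodic
theorem, an integrable stationary ergodic sequence averages to its mean.

\subsubsection{Averaging of the Traces}

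We compare the trace with one started in the infinite past, a device used for
on-policy learning in \cite{tvr}. That off-policy traces are bounded in $L^1$
and forget their initial value is due to Yu \cite{yu12}.

\begin{lemma}\label{lem:trace}
Under (A1), $C_i(n)=[G_i(n)\ \ b_i(n)\ \ H_i(n)]$ averages to
$[G_i\ \ b_i\ \ H_i]$.
\end{lemma}

\begin{proof}
Drop the index $i$. The expectation of a nonnegative function of the states and
rewards is at most $1/\min_s\xi(s)$ times its value under the initial
distribution $\xi$. It therefore suffices to treat this initial distribution.
Then $\{(S(n),R(n+1))\}$ is stationary, and we extend it to all integer times.
It is ergodic, because the chain is irreducible and the rewards can be generated
from its transitions and an independent i.i.d.\ sequence.

For $k\le n$ let $\chi(k,n)=\prod_{l=k+1}^n\lambda(l)\gamma(l)\rho(l-1)$. Each
factor $\rho$ changes a behavior transition probability into a target one. Thus,
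for any function $f$ on $\mathcal S$,
\begin{equation}\label{is}
E\{\chi(k,n)f(S(n))\mid S(l),\,l\le k\}=(Q^{n-k}f)(S(k)).
\end{equation}
Taking $f=1$ shows that $e^*(n)=\sum_{k\le n}\chi(k,n)\phi(S(k))$ converges
absolutely, almost surely and in $L^1$. It satisfies \eqref{trace}, so
$e(n)-e^*(n)=\chi(0,n)(e(0)-e^*(0))$, and by \eqref{is}
\[
E|e(n)-e^*(n)|\le|Q^n|\,E|e(0)-e^*(0)|\to0 .
\]
Define $C^*(n)$ like $C(n)$, with $e^*$ in place of $e$. Both traces are
functions of the states, and the conditional mean of $|R(n+1)|$ given the states
is bounded. Hence $C^*(n)$ is integrable and $E|C(n)-C^*(n)|=O(|Q^n|)$. As
$\{C^*(n)\}$ is stationary and ergodic, $\{C(n)\}$ averages to $EC^*(0)$.

It remains to compute this mean. Clearly $EH(0)=H$. Fix $\theta$ and put
$f=r_\pi+(P\Gamma-I)\Phi\theta$. Conditioning on the states up to time $0$, and
then using \eqref{is} and \eqref{bellman}, gives
\[
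E\{G^*(0)\theta+b^*(0)\}=E\{e^*(0)f(S(0))\}
=\sum_{l\ge0}\Phi^\top\Xi Q^lf=G\theta+b .
\]
Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

\subsubsection{Global Linear Model}

Stack the estimates into the column
$X(n)=(\theta_1(n),\dots,\theta_N(n),w_1(n),\dots,w_N(n))$, and append a
constant coordinate: $Y(n)=(X(n),1)$. For an $N\times N$ matrix $A$ put
$\lift A=\diag\{A\otimes I_p,I_{Np},1\}$. Then \eqref{theta}--\eqref{mix} become
\begin{equation}\label{global}
Y(n+1)=\lift{A(n)}\bigl(I+\alpha B(n)\bigr)Y(n),
\end{equation}
where $B(n)$ is a fixed linear function of $C_1(n),\dots,C_N(n)$ with zero last
row. By Lemma~\ref{lem:trace}, $\{B(n)\}$ averages to the matrix $\bar B$ built
in the same way from $G_i$, $b_i$, $H_i$.

Let $\mathcal C$ be the \emph{consensus subspace}, consisting of the vectors
$y\in\mathbb R^{2Np+1}$ whose $\theta$-blocks are all equal. If $A$ is
row-stochastic, then $\lift A$ has norm one and fixes every vector of
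$\mathcal C$. If the rows of $A$ are equal, then $\lift A$ maps into
$\mathcal C$.

\subsubsection{Consensus Weights}

Let $\Psi(n|k)=A(n)\cdots A(k)$, with $\Psi(k-1|k)=I$, and let
$\mathcal F_n$ be generated by $A(k)$, $k<n$. An arc $j\to i$ of the
communication graph $\mathcal G$ is \emph{active} at time $n$ if $a_{ij}(n)>0$.

\smallskip
(A2) All diagonal entries and all nonzero entries of the matrices $A(n)$ are at
least a constant $\alpha_0>0$.

(A3) Every node of $\mathcal G$ can be reached from every other along its arcs.

(A4) For some $p_0>0$, some $n_0$ and all $n$, each arc is active at some time
in $[n,n+n_0]$ with conditional probability at least $p_0$ given $\mathcal F_n$.
\smallskip

The next lemma uses the classical contraction argument (cf.\ \cite{tba,ky1}).

\begin{lemma}\label{lem:cons}
Under (A2)--(A4), $\Psi(n|k)$ converges almost surely, as $n\to\infty$, to a
matrix $\Psi(k)$ with equal rows $(\psi_1(k),\dots,\psi_N(k))$. There are
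constants $c_0$ and $\kappa<1$ such that
$E|\Psi(n|k)-\Psi(k)|\le c_0\kappa^{n-k}$. Moreover, $\inf_{j,k}E\psi_j(k)>0$.
\end{lemma}

\begin{proof}
Fix $j$ and put $l=N(n_0+1)$. Choose a spanning tree directed away from $j$, and
list its arcs in order of distance from $j$. Cut the times from $n$ onwards into
windows of $n_0+1$ steps. Let $\Omega_n$ be the event that, for each $h<N$, the
$h$-th arc is active at some time in the $h$-th window. By (A4),
$\Pr\{\Omega_n\mid\mathcal F_n\}\ge p_0^N$. On $\Omega_n$ every entry in column
$j$ of $\Psi(n+l-1|n)$ is at least $\alpha_0^l$: follow the tree from $j$, and
use diagonal entries while waiting for the next arc.

Fix any column of $\Psi(n-1|k)$, and let $I_n$ be the smallest interval
containing its entries. These intervals are nested, since each $A(n)$ forms
convex combinations. On $\Omega_n$, the combinations formed by $\Psi(n+l-1|n)$
all give weight at least $\alpha_0^l$ to the same entry, so $I_{n+l}$ is at most
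$1-\alpha_0^l$ times as long as $I_n$. As $I_n$ is $\mathcal F_n$-measurable,
the expected length contracts by the factor $1-p_0^N\alpha_0^l$ every $l$ steps.
This proves the convergence and its rate. Finally, $\psi_j(k)\ge\alpha_0^l$ on
$\Omega_k$.
\end{proof}

(A5) For some constant matrix $\bar\Psi$,
$E\bigl|E\{\Psi(n)\mid\mathcal F_k\}-\bar\Psi\bigr|\to0$ as $n-k\to\infty$.

(A6) The network process $\{A(n)\}$ is independent of the states and rewards.
\smallskip

In \cite{sbs}, (A4) and (A5) refer to larger $\sigma$-algebras; those versions
imply ours by conditioning. Since $\bar\Psi=\lim_nE\Psi(n)$, it has equal rows
$(\bar\psi_1,\dots,\bar\psi_N)$, and all $\bar\psi_j>0$ by
Lemma~\ref{lem:cons}. Define
\[
K=\lift{\bar\Psi}\bar B,\qquad
\eta_L(m)=\Bigl|\frac1L\sum_{k=m}^{m+L-1}\lift{\Psi(m+L-1|k)}B(k)-K\Bigr| .
\]

\begin{lemma}\label{lem:block}
Under (A1)--(A6), $\sup_mE\eta_L(m)\to0$ as $L\to\infty$.
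\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cons} and (A6), replacing $\Psi(m+L-1|k)$ by $\Psi(k)$ changes
the average by $O(1/L)$ in $L^1$, uniformly in $m$. Also,
$\lift{\bar\Psi}B(k)$ averages to $K$. It therefore suffices to show that
$u(k)f(k)$ averages to zero, where $u(k)=\psi_j(k)-\bar\psi_j\in[-1,1]$ and
$f(k)$ is any fixed entry of $B(k)$. Clip $f(k)$ to $[-c,c]$. The
Cauchy--Schwarz inequality and (A6) give
\begin{equation}\label{clip}
E\Bigl|\frac1L\sum_ku(k)f(k)\Bigr|\le\sup_nE(|f(n)|-c)^+
+\frac cL\Bigl(\sum_{k,l}|E\{u(k)u(l)\}|\Bigr)^{1/2},
\end{equation}
with $m\le k,l<m+L$. For $k<l$ let $h=\lceil(k+l)/2\rceil$. Approximating
$\Psi(k)$ by the $\mathcal F_h$-measurable matrix $\Psi(h-1|k)$, we get
\[
|E\{u(k)u(l)\}|\le E|\Psi(k)-\Psi(h-1|k)|
+E\bigl|E\{\Psi(l)\mid\mathcal F_h\}-\bar\Psi\bigr| .
\]
This tends to zero as $l-k\to\infty$, by Lemma~\ref{lem:cons} and (A5). So the
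last term of \eqref{clip} vanishes as $L\to\infty$, uniformly in $m$. Now let
$c\to\infty$ and use uniform integrability.
\end{proof}

\subsection{Convergence Proofs}

As in \cite{sbs}, fix integers $n_\alpha\to\infty$ with
$\alpha^{1/2}n_\alpha\to0$ as $\alpha\to0$. We shall only use that
$n_\alpha\to\infty$ and $\alpha n_\alpha\to0$. The following \emph{product
formula} is the main step.

\begin{lemma}\label{lem:product}
Under (A1)--(A6), for each $T>0$,
\[
\Delta_\alpha(m,T):=\max_{n_\alpha\le k\le T/\alpha}
\frac{\bigl|Y(m+k)-\ee^{\alpha kK}\lift{\Psi(m)}Y(m)\bigr|}{|Y(m)|}
\longrightarrow0
\]
in probability as $\alpha\to0$, uniformly in $m\ge0$.
\end{lemma}

\begin{proof}
Put $L=n_\alpha$, $\nu(l)=|B(l)|+|K|$ and
$\sigma(k,n)=\alpha\sum_{l=k}^{n-1}\nu(l)$. For $k\le n$ let $U(n,k)$ be the
product of the matrices in \eqref{global} which takes $Y(k)$ to $Y(n)$.

\emph{One block.} Expand in powers of $\alpha$:
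\begin{align*}
U(n,k)&=\lift{\Psi(n-1|k)}
+\alpha\sum_{l=k}^{n-1}\lift{\Psi(n-1|l)}B(l)\lift{\Psi(l-1|k)}+\cdots,\\
\ee^{\alpha(n-k)K}&=I+\alpha(n-k)K+\cdots .
\end{align*}
In both expansions the term of degree $h$ has norm at most $\sigma^h/h!$, where
$\sigma=\sigma(k,n)$. So both matrices have norm at most $\ee^\sigma$, and their
remainders after degrees $0$ and $1$ have norms at most $\sigma\ee^\sigma$ and
$\sigma^2\ee^\sigma/2$. A vector $y\in\mathcal C$ is fixed by
$\lift{\Psi(n-1|k)}$ and by $\lift{\Psi(l-1|k)}$. For such $y$, therefore,
\begin{equation}\label{local}
\bigl|\bigl(U(n,k)-\ee^{\alpha(n-k)K}\bigr)y\bigr|\le\ee^\sigma|y|\cdot
\begin{cases}
2\sigma&\text{for all }n\ge k,\\
\alpha L\eta_L(k)+\sigma^2&\text{for }n=k+L.
\end{cases}
\end{equation}

\emph{Summing the blocks.} Let $y(n)=\ee^{\alpha(n-m)K}\lift{\Psi(m)}Y(m)$. Then
$|y(n)|\le\ee^{\sigma(m,n)}|Y(m)|$, and $y(n)\in\mathcal C$ because
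$\lift{\Psi(m)}$ and $K$ map into $\mathcal C$. For $m\le k\le n$,
\[
Y(n)-y(n)=U(n,k)\bigl(Y(k)-y(k)\bigr)
+\bigl(U(n,k)-\ee^{\alpha(n-k)K}\bigr)y(k).
\]
Hence the weighted error $d(n)=\ee^{-\sigma(m,n)}|Y(n)-y(n)|/|Y(m)|$ grows from
time $k$ to time $n$ by at most the expression after the brace in \eqref{local}.

Put $m_j=m+jL$, $\sigma_j=\sigma(m_j,m_{j+1})$,
$\ell=\lfloor T/(\alpha L)\rfloor+1$ and $\hat\sigma=\sum_{0\le j<\ell}\sigma_j$.
On the first block, the bounds on the remainders after degree $0$ give
$d(m_1)\le|\Psi(m_1-1|m)-\Psi(m)|+2\sigma_0$. To reach any $n\in[m_1,m_\ell)$,
use the second case of \eqref{local} on each further complete block, and the
first case on the remaining steps. This yields
\begin{equation}\label{key}
\Delta_\alpha(m,T)\le\ee^{\hat\sigma}\Bigl(|\Psi(m_1-1|m)-\Psi(m)|
+\alpha L\sum_{j<\ell}\eta_L(m_j)+(4+\hat\sigma)\max_{j<\ell}\sigma_j\Bigr).
\end{equation}

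\emph{Passing to the limit.} All the following bounds are uniform in $m$. For
small $\alpha$ we have $\alpha L\ell\le T+1$. Thus
$E\hat\sigma\le(T+1)\sup_lE\nu(l)$, and $\hat\sigma$ is bounded in probability.
The first two terms in the parentheses tend to zero in $L^1$, by
Lemmas~\ref{lem:cons} and~\ref{lem:block}. So does $\max_j\sigma_j$, because
$\{\nu(l)\}$ is uniformly integrable and, for every $c>0$,
\[
E\max_{j<\ell}\sigma_j\le\alpha Lc+(T+1)\sup_lE(\nu(l)-c)^+ .
\]
The right side of \eqref{key} therefore tends to zero in probability.
\end{proof}

(A7) The family of iterates $X(n)$, over $n\ge0$ and all small $\alpha$, is
tight.
\smallskip

The interpolated process and the initial value used in \cite{sbs} are
$X^\alpha(t)=X(n_\alpha+\lfloor t/\alpha\rfloor)$, $t\ge0$, and the vector
$X_0^\alpha$ given by
\begin{equation}\label{init}
(X_0^\alpha,1)=\lift{\Psi(n_\alpha|0)}Y(0)
+\alpha\sum_{k=0}^{n_\alpha-1}\lift{\Psi(k)}B(k)Y(k).
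\end{equation}

\begin{theorem}[{\cite[Theorem~1]{sbs}}]\label{th:1}
Consider D1-GTD2($\lambda$) under (A1)--(A7), and let $\alpha\to0$.

a) Suppose that $X_0^\alpha$ converges in distribution to
$x_0=(\theta_0,\dots,\theta_0,w_{1,0},\dots,w_{N,0})$. Then $X^\alpha(\cdot)$ is
tight and converges weakly in $D[0,\infty)$ to
$(\theta(\cdot),\dots,\theta(\cdot),w_1(\cdot),\dots,w_N(\cdot))$, the solution
starting at $x_0$ of
\begin{equation}\label{ode}
\dot\theta=-\sum_{j=1}^N\bar\psi_jq_jG_j^\top w_j,\qquad
\dot w_i=G_i\theta+b_i-H_iw_i,\quad i=1,\dots,N.
\end{equation}

b) Let $\bar\Sigma$ consist of the points
$(\bar\theta,\dots,\bar\theta,\bar w_1,\dots,\bar w_N)$ at which all right sides
of \eqref{ode} vanish. Given integers $n'_\alpha$ with
$\alpha n'_\alpha\to\infty$, there are $T_\alpha\to\infty$ such that, for every
$\epsilon>0$,
\begin{equation}\label{stay}
\Pr\bigl\{\dist(X(n'_\alpha+k),\bar\Sigma)\ge\epsilon
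\text{ for some }k\in[0,T_\alpha/\alpha]\bigr\}\to0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Part 1: the ODE limit.} By \eqref{init}, with $\sigma=\sigma(0,n_\alpha)$,
\[
|(X_0^\alpha,1)-\lift{\Psi(0)}Y(0)|
\le\bigl(|\Psi(n_\alpha|0)-\Psi(0)|+\sigma\ee^\sigma\bigr)|Y(0)| .
\]
This tends to zero in probability, since $E\sigma=O(\alpha n_\alpha)$ and $Y(0)$
is tight. Thus $\lift{\Psi(0)}Y(0)$ converges in distribution to $(x_0,1)$.
Lemma~\ref{lem:product} with $m=0$, together with $\alpha n_\alpha\to0$, shows
that for every $T$
\[
\sup_{t\le T}\bigl|(X^\alpha(t),1)-\ee^{tK}\lift{\Psi(0)}Y(0)\bigr|\to0
\quad\text{in probability.}
\]
Hence $(X^\alpha(\cdot),1)$ converges weakly to $t\mapsto\ee^{tK}(x_0,1)$; in
particular, it is tight along any sequence $\alpha\to0$. For $y\in\mathcal C$
with last coordinate $1$, the equation $\dot y=Ky$ is exactly \eqref{ode}. This
proves a).

\emph{Part 2: the equilibria attract the flow.} Put $\mu_i=\bar\psi_iq_i>0$ and
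$\bar w_i(\theta)=H_i^{-1}(G_i\theta+b_i)\in\mathcal V$. The nonnegative
quadratic function
$J(\theta)=\frac12\sum_i\mu_i(G_i\theta+b_i)^\top\bar w_i(\theta)$ has a
minimizer, at which $\nabla J=\sum_i\mu_iG_i^\top\bar w_i(\theta)=0$. This gives
an equilibrium of \eqref{ode}. The deviation
$z=(\theta,w_1,\dots,w_N)\in\mathbb R^p\times\mathcal V^N$ from it solves
\eqref{ode} with all $b_i=0$, which we write as $\dot z=K_0z$. We use the
Lyapunov function of \cite{sbs,yu17}. Along real or complex solutions the terms
containing $G_i$ cancel, and
\[
\frac{d}{dt}\Bigl(\|\theta\|_2^2+\sum_i\mu_i\|w_i\|_2^2\Bigr)
=-2\sum_i\mu_i\|H_i^{1/2}w_i\|_2^2\le0 .
\]
So $\ee^{tK_0}$ is bounded for $t\ge0$. If $z$ is an eigenvector whose
eigenvalue $\zeta$ has real part zero, the Lyapunov function is constant along
$\ee^{\zeta t}z$. Then all $w_i=0$, hence $\zeta\theta=0$ and $\zeta=0$. Thus
all nonzero eigenvalues have negative real part, and boundedness excludes
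nontrivial Jordan blocks at $0$. It follows that $\ee^{tK_0}$ converges to a
projection onto $\ker K_0$. Deviations in $\ker K_0$ give equilibria, so there
is a function $g(t)\downarrow0$ such that
\begin{equation}\label{attract}
\dist(\ee^{tK}y,\bar\Sigma\times\{1\})\le g(t)|y|
\end{equation}
for all $y\in\mathcal C$ with $w$-blocks in $\mathcal V$ and last coordinate $1$.

\emph{Part 3: large times.} By Lemma~\ref{lem:product}, choose
$\delta_1>\delta_2>\cdots\to0$ such that $\alpha\le\delta_j$ implies
$\alpha n'_\alpha\ge j$ and $\sup_m\Pr\{\Delta_\alpha(m,2j)>1/j\}\le1/j$. Set
$T_\alpha=j$ for $\delta_{j+1}<\alpha\le\delta_j$. Let
$l=\lfloor T_\alpha/\alpha\rfloor$ and $m=n'_\alpha-l\ge0$. For small $\alpha$
we have $l\ge n_\alpha$, and \eqref{attract} with $y=\lift{\Psi(m)}Y(m)$ gives
\[
\max_{0\le k\le l}\dist(X(n'_\alpha+k),\bar\Sigma)
\le\bigl(\Delta_\alpha(m,2T_\alpha)+g(\alpha l)\bigr)|Y(m)| .
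\]
The first factor tends to zero in probability, and the second is tight by (A7).
This proves b).
\end{proof}

The same proof covers consensus on both variables. Let $\bar G$, $\bar b$,
$\bar H$ be the sums of the $G_i$, $b_i$, $H_i$ with weights $\bar\psi_iq_i$.

\begin{theorem}[{\cite[Theorem~2]{sbs}}]\label{th:2}
Theorem~\ref{th:1} holds for D2-GTD2($\lambda$), with
$\lift A=\diag\{A\otimes I_p,A\otimes I_p,1\}$ in \eqref{init}, with equal
$w$-blocks in $x_0$, in the limit process and in $\bar\Sigma$, and with
\eqref{ode} replaced by
\[
\dot\theta=-\bar G^\top w,\qquad\dot w=\bar G\theta+\bar b-\bar Hw .
\]
\end{theorem}

\begin{proof}
The algorithm again has the form \eqref{global}. Let $\mathcal C$ consist of the
vectors with equal $\theta$-blocks and equal $w$-blocks. Then
Lemmas~\ref{lem:block} and~\ref{lem:product} and Parts~1 and~3 are unchanged.
The new ODE has the form \eqref{ode} with one agent of weight one. The columns
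of $\bar G$, $\bar b$, $\bar H$ lie in $\mathcal V$, and $\bar H$ is positive
definite there, so Part~2 applies.
\end{proof}

\begin{remark}
If $X(0)$ does not depend on $\alpha$, Part~1 shows that the hypothesis of
Theorem~\ref{th:1}\,a) holds automatically, with the possibly random value
$\theta_0=\sum_j\psi_j(0)\theta_j(0)$.
\end{remark}

\begin{remark}
In \cite{sbs} the words ``for some $k$'' are printed outside the probability.
Statement \eqref{stay} is the stronger reading, in which the whole interval is
controlled at once.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Tightness and Moments}

Lemma~\ref{lem:product} does not use (A7), and the ODE limit needs only
tightness of $X(0)$. The full assumption enters once, at the end of Part~3.

The original proof passes through a mean-square bound on the normalized
increments, whereas \eqref{key} needs only uniform integrability of the
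coefficients. The difference matters under (A1). Take two states, a behavior
chain which chooses the next state uniformly, and a target chain which always
moves to the first state. Let $\gamma=0.9$ and $\lambda=\phi=e(0)=1$. The ratios
$\rho(n)$ are independent and uniform on $\{0,2\}$, so
$E\{e(n)^2\}\ge E\{\chi(0,n)^2\}=1.62^n$.

\subsection{Two Time Scales}

Theorem~3 of \cite{sbs} concerns a different regime, in which \eqref{w} has its
own step size $\beta\to0$ and $\alpha/\beta\to0$. On a slow time interval the
exponent in \eqref{key} is then of order $\beta/\alpha$, and we do not prove
that theorem under (A7) alone. Its conclusions do follow if the family
$(1+|B(n)|)|Y(n)|$ is uniformly integrable, as it is for uniformly bounded
iterates.

Indeed, Lemmas~\ref{lem:block} and~\ref{lem:product} apply to any affine
recursion of the form \eqref{global} whose coefficients average to a constant
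and are independent of $\{A(n)\}$. Additive inputs change the solution by at
most $\ee^{\hat\sigma}$ times the sum of their norms. So
Lemma~\ref{lem:product} remains true if this sum, taken over the horizon, tends
to zero in $L^1$ uniformly in $m$.

First use the step size $\beta$, with the $\theta$-increments as inputs. Over
$T/\beta$ steps their norms have expected sum $O(\alpha/\beta)$. This gives the
fast ODE $\dot\theta=0$, $\dot w_i=-H_i(w_i-\bar w_i(\theta))$. By the argument
of Part~3, $w_i(n)-\bar w_i(\theta_i(n))\to0$ in probability whenever
$\beta n\to\infty$. By uniform integrability,
$E|G_i(n)^\top(w_i(n)-\bar w_i(\theta_i(n)))|$ is bounded and tends to zero
uniformly in $n\ge(\alpha\beta)^{-1/2}$.

Now replace $w_i(n)$ in \eqref{theta} by the affine function
$\bar w_i(\theta_i(n))$, and treat the difference as an input to the recursion
for $\theta_1,\dots,\theta_N$. Over $T/\alpha$ steps the norms of these inputs
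have expected sum $O((\alpha/\beta)^{1/2})+o(1)$. Lemma~\ref{lem:product} gives
the slow ODE $\dot\theta=-\nabla J(\theta)$. As $J$ is a nonnegative quadratic,
its minimizers attract this flow as in \eqref{attract}, and Parts~1 and~3 apply.

\section{Conclusion}

We have proved the weak convergence theorem for one-time-scale distributed
GTD2($\lambda$), under its original assumptions, by comparing a random matrix
product with an exponential. The argument uses only geometric convergence of the
consensus products and an $L^1$ law of large numbers for the coefficients. It
therefore gives the ODE limit of any affine consensus scheme with these
properties and an independent network satisfying (A5). Further work could look
for conditions on the network under which (A7) can be derived from the model.

\end{document}
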